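# Estimating the Unique Structures of Multiple Precision Matrices without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision matrices of related groups can be written as their average, called the common structure, plus a unique structure for each group. In high dimensions, existing guarantees for the unique structures require either sparse individual models or fewer unique edges than observations. We show that both requirements can be dropped when the unique structures are random. For example, two groups may differ from their average by entries with arbitrary positions and sizes and independent random signs. With bounded eigenvalues and $n$ Gaussian observations per group in dimension $p$, a polynomial time estimator then recovers all entries of the unique structures with error $O(n^{-1/2}\log p)$, although the precision matrices themselves cannot be estimated consistently. For two groups and $p\ge n^3$ this rate is minimax. In particular, order $\log^2p$ observations are necessary and sufficient to find all unique edges of small constant size, however many there are. The estimator counts the observations needed to make a convex program feasible. Its bias can be of constant order, but is nearly the same in every group. A variant applies to non-Gaussian data.

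**Keywords:** differential network, graphical model, minimax rate, precision matrix, random effects

## 1. Introduction

A precision matrix describes the conditional dependence among Gaussian variables. When the dimension $p$ exceeds the sample size $n$, it is usually estimated under a sparsity assumption (Friedman et al., 2008; Cai et al., 2011). Some such assumption is unavoidable. Ren et al. (2015) showed that, for large $p$, even one entry cannot be estimated consistently once rows may have order $n/\log p$ nonzero entries.

Many studies involve several related groups, such as the subtypes of a cancer, and joint methods exploit their similarity (Guo et al., 2011; Danaher et al., 2014). Lee and Liu (2015) decomposed each precision matrix into the average over the groups and a unique structure. They obtained an elementwise error of order $(\log p/n)^{1/2}$ when all matrices have bounded matrix $l_1$ norm. Sun and Xia (2024) developed minimax theory for this decomposition when both components are sparse. Often the unique structures are the object of interest, and the common structure is a nuisance which has no reason to be sparse.

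A second line of work allows dense models and estimates their difference directly. Zhao et al. (2014) assume that the sum of the absolute differences is bounded. Yuan et al. (2017) and Liu et al. (2017) recover $s$ changed edges under incoherence conditions, with sample sizes growing polynomially in $s$. Fazayeli and Banerjee (2016) obtain sample sizes of order $s\log p$ under a condition on the density ratio. Zhao et al. (2024) give minimax rates for differences of bounded elementwise $l_1$ norm when $n\gg s^2\log p$. All these results need more observations than changed edges. However, if each variable takes part in just one changed edge, then $s$ is already of order $p$. The simulations of Lee and Liu (2015) are of this kind, with a number of randomly placed unique edges proportional to the number of common edges.

In this article, we show that randomness of the unique structures can replace both kinds of sparsity. The common structure is an arbitrary well-conditioned matrix, and the number of unique edges is unrestricted. We construct an inconsistent estimator of each precision matrix whose bias barely responds to independent local changes. The bias therefore cancels when the average over the groups is subtracted. The remaining elementwise error is of order

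$$\Big(\frac{\log p}{n}\Big)^{1/2}+\nu\,\frac{\log p}{n^{1/2}},$$

where $\nu$ measures the Euclidean size of the random changes in a row. A matching lower bound shows that both terms are necessary.

Random signs and supports are known to improve on worst-case guarantees in sparse regression (Candès and Plan, 2009). Here they reduce the sample size from a power of $p$ to $\log^2p$. The centering used by Lee and Liu (2015) is essential for this. Random signs around the average of two matrices suffice, whereas we prove that random signs around one of the two matrices do not.

Section 2 introduces the estimator, and Section 3 states its properties and the lower bounds. Section 4 discusses computation, and Section 5 gives examples. All proofs are in the Appendix.

## 2. Methodology

For $g=1,\dots,G$, let $x_1^{(g)},\dots,x_n^{(g)}\in\mathbb R^p$ be a random sample with mean zero, covariance matrix $\Sigma_0^{(g)}$ and precision matrix $\Omega_0^{(g)}=(\omega_{ij,0}^{(g)})$, where $p\ge2$. For Gaussian data, an unknown mean can be removed by taking $n-1$ orthonormal contrasts. Following Lee and Liu (2015), define the common and unique structures by

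$$M_0=\frac1G\sum_{g=1}^G\Omega_0^{(g)},\qquad R_0^{(g)}=\Omega_0^{(g)}-M_0 .$$

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, and $e_i$ for the $i$th coordinate vector. For a matrix $D$, $|D|_\infty$ is the largest absolute entry, $\|D\|$ is the spectral norm, and $\|D\|_{\infty,2}=\max_{|z|_\infty\le1}|Dz|_2$. For a constant $A\ge1$, let

$$\mathcal W=\{\Omega=\Omega^{\rm T}:A^{-1}I\preceq\Omega\preceq AI\}.$$

A symmetric matrix $\Omega$ is determined by the values $u^{\rm T}\Omega u$ at the $p^2$ vectors $e_i$ and $u_{ij}^{\pm}=(e_i\pm e_j)/\sqrt2$, $i<j$. From now on, $u$ denotes one of these vectors. To motivate the method, consider the relaxed quadratic form

$$\min_{|w-u|_\infty\le\lambda}w^{\rm T}\Omega w=\max_\theta\{2u^{\rm T}\theta-2\lambda|\theta|_1-\theta^{\rm T}\Omega^{-1}\theta\}.\tag{1}$$

The maximizer has $l_1$ norm at most $A/\lambda$, so (1) can be estimated for every $\Omega\in\mathcal W$. For dense $\Omega$, it can differ from $u^{\rm T}\Omega u$ by a constant. The gradient of this bias is $ww^{\rm T}-uu^{\rm T}$, where $w$ is the minimizer. The vector $w-u$ has bounded Euclidean norm and entries at most $\lambda$. On the edges of any graph of bounded degree, the gradient therefore has $l_1$ norm $O(1)$ but Euclidean norm $O(\lambda)$. This suggests that coordinated changes on those edges can move the bias by a constant, while independent changes move it only by $O(\lambda)$.

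Substituting the sample covariance matrix in (1) adds an overfitting error, which need not cancel between groups. We avoid this by fixing the value of a program and varying the sample size. Put $n_0=n/(8A)$. Let $m^{(g)}(u)$ be the smallest $m\le n$ for which there is a vector $v\in\mathbb R^m$ with

$$|v|_2\le1,\qquad\Big|n_0^{-1/2}\sum_{k=1}^mv_kx_k^{(g)}-u\Big|_\infty\le\lambda.\tag{2}$$

If there is no such $m$, set $m^{(g)}(u)=n$. Define the symmetric matrix $\hat\Omega^{(g)}$ and our estimator $\hat R^{(g)}$ by

$$\hat\omega_{ii}^{(g)}=\frac{m^{(g)}(e_i)}{n_0},\qquad\hat\omega_{ij}^{(g)}=\frac{m^{(g)}(u_{ij}^+)-m^{(g)}(u_{ij}^-)}{2n_0},\qquad\hat R^{(g)}=\hat\Omega^{(g)}-\frac1G\sum_{g'=1}^G\hat\Omega^{(g')}.\tag{3}$$

The ingredients have precedents. The elementwise constraint comes from Cai et al. (2011). Minimizing $|v|_2$ under that constraint is the program used for debiasing by Javanmard and Montanari (2014), and the right side of (1) is a population version of the criterion of Liu and Luo (2015). That random convex programs change behavior at a sharply determined sample size is known from the theory of phase transitions (Amelunxen et al., 2014). We use the location of the transition as a statistic.

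## 3. Theoretical Properties

We assume that the groups arise from a common matrix through independent local effects. Some additional arbitrary changes are allowed.

**Condition 1** *Let $W=\Omega_c+\sum_{\alpha=1}^LU_\alpha$, where $\Omega_c$ is a fixed symmetric matrix and $U_1,\dots,U_L$ are independent random symmetric matrices. The set $J_\alpha$ of nonzero rows of $U_\alpha$ has at most two elements, and $\|U_\alpha\|\le h_\alpha$ for a nonrandom $h_\alpha$. Put $V_k=\sum_\alpha h_\alpha^2\,1\{k\in J_\alpha\}$.*

*(i) We have $\max_k\mathbb EV_k\le\nu^2$, and the event $\{W\in\mathcal W,\ \max_kV_k\le\nu^2\}$ has probability at least $1-\pi$.*

*(ii) For each $g$, $\Omega_0^{(g)}=W^{(g)}+D^{(g)}$, where $W^{(g)}$ has the distribution of $W$ and $\|D^{(g)}\|_{\infty,2}\le\rho$. Moreover, $\Omega_0^{(g)}\in\mathcal W$ whenever $W^{(g)}\in\mathcal W$.*

The effects may have different unknown distributions and random positions. The matrices $W^{(1)},\dots,W^{(G)}$ may depend on each other in any way, and $D^{(g)}$ may depend on all of them. Arbitrary changes among $k$ variables are covered by $\rho=Ak^{1/2}$. Probabilities below refer to both the matrices and the data. Nothing is assumed about the sample of group $g$ when $W^{(g)}\notin\mathcal W$.

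**Theorem 1** *Assume Condition 1, and suppose that the samples are Gaussian given the precision matrices. For every $\tau>0$ there are constants $C_0,C_1,C$, depending only on $A$ and $\tau$, with the following property. Suppose that $L\pi\le p^{-8(\tau+2)}$ and $\lambda=C_0(\log p/n)^{1/2}\le1/4$. Put*

$$\varepsilon_n=C_1\Big\{(1+\rho)\Big(\frac{\log p}{n}\Big)^{1/2}+\nu\frac{\log p}{n^{1/2}}\Big\}.$$

*There is a nonrandom matrix $B$ such that, with probability at least $1-CGp^{-\tau}$,*

$$\max_g|\hat\Omega^{(g)}-\Omega_0^{(g)}-B|_\infty\le\varepsilon_n/2,\qquad\text{and hence}\qquad\max_g|\hat R^{(g)}-R_0^{(g)}|_\infty\le\varepsilon_n .$$

The bound involves neither the sparsity of the common structure nor the number of random edges. Thresholding gives selection consistency without an incoherence condition. Define

$$\mathcal S_0=\{(i,j,g,g'):\omega_{ij,0}^{(g)}\ne\omega_{ij,0}^{(g')}\},\qquad\hat{\mathcal S}=\{(i,j,g,g'):|\hat\omega_{ij}^{(g)}-\hat\omega_{ij}^{(g')}|>\varepsilon_n\}.$$

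**Theorem 2** *Under the assumptions of Theorem 1, with probability at least $1-CGp^{-\tau}$, we have $\hat{\mathcal S}\subseteq\mathcal S_0$, and $\hat{\mathcal S}$ contains every $(i,j,g,g')$ with $|\omega_{ij,0}^{(g)}-\omega_{ij,0}^{(g')}|>2\varepsilon_n$.*

We next show that the rate is optimal. Let $\mathcal P(\nu)$ be the set of pairs $(M,H)$ of symmetric matrices such that $H=(h_{ij})$ has nonnegative entries, $\max_i\sum_jh_{ij}^2\le\nu^2$, and $M+R\in\mathcal W$ for every symmetric $R$ with $|r_{ij}|=h_{ij}$. In the *random sign model*, $G=2$, the signs of $r_{ij}$ for $i\le j$ are independent and fair, and

$$\Omega_0^{(1)}=M+R,\qquad\Omega_0^{(2)}=M-R.\tag{4}$$

Given $R$, the two samples are independent and Gaussian. Here $M_0=M$ and $R_0^{(1)}=R$, and Condition 1 holds with $\pi=\rho=0$. Put

$$\psi=\min\Big\{\nu,\ \Big(\frac{\log p}{n}\Big)^{1/2}+\nu\frac{\log p}{n^{1/2}}\Big\}.$$

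**Theorem 3** *There are absolute constants $c,p_0>0$ such that the following holds for $A\ge4$, $0<\nu\le1/2$ and $p\ge\max(n^3,p_0)$. In the random sign model,*

$$\inf_{\tilde R}\sup_{(M,H)\in\mathcal P(\nu)}{\rm pr}(|\tilde R-R|_\infty\ge c\psi)\ge1/2 .$$

*Moreover, every estimator of the support of $R$ fails with probability at least $1/2$ for some $(M,H)$ in which all nonzero $h_{ij}$ are at least $c\psi$. Both statements hold even if the unique edges form a matching.*

The zero estimator has error at most $\nu$. Hence Theorems 1 and 3 show that $\psi$ is the minimax rate in this model. For fixed $\nu$ and edges of small fixed minimum size, Theorems 2 and 3 show that exact selection takes order $\log^2p$ observations. We do not determine whether the second term of the rate can be reduced when $G$ grows or when $p<n^3$.

The next theorem explains why the formulation matters. It concerns three nearby problems in which consistent estimation is impossible.

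**Theorem 4** *Under the assumptions of Theorem 3, in each of the following problems, every estimator has elementwise error at least $\nu^2/32$ with probability at least $1/4$ for some $(M,H)\in\mathcal P(\nu)$:*

*(a) estimating $M$ in the random sign model;*

*(b) estimating $R$ in (4) when its signs are fixed and least favorable;*

*(c) estimating $R$ with random signs when $\Omega_0^{(1)}=M+R$ and $\Omega_0^{(2)}=M$.*

Part (a) is essentially due to Ren et al. (2015). Our lower bounds all build on their device of hiding many weak edges at the variables of interest.

Finally, the cancellation of the bias does not depend on normality. Given positive semidefinite estimators $\hat\Sigma^{(g)}$, define $\check R^{(g)}$ as in (3), with $m^{(g)}(u)/n_0$ replaced by

$$\max_{|\theta|_1\le A/\lambda}\{2u^{\rm T}\theta-2\lambda|\theta|_1-\theta^{\rm T}\hat\Sigma^{(g)}\theta\}.\tag{5}$$

**Theorem 5** *Assume Condition 1, $L\pi\le p^{-8(\tau+2)}$ and $0<\lambda\le1/4$. There is a constant $C$, depending only on $A$ and $\tau$, such that with probability at least $1-3Gp^{-\tau}$,*

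$$\max_g|\check R^{(g)}-R_0^{(g)}|_\infty\le C\Big[\lambda\{\rho+\nu(\log p)^{1/2}\}+\lambda^{-2}\max_g|\hat\Sigma^{(g)}-\Sigma_0^{(g)}|_\infty\Big].$$

If the coordinates are uniformly sub-Gaussian, as in Lee and Liu (2015), the sample covariance matrices have elementwise error $O\{(\log p/n)^{1/2}\}$ (Cai et al., 2011). For bounded $\nu$, $\rho$ and $G$, the choice $\lambda=n^{-1/6}/4$ then gives error $O\{n^{-1/6}(\log p)^{1/2}\}$. Thus $n\gg\log^3p$ suffices for consistency.

## 4. Numerical Algorithm

### 4.1 Decomposition of (3)

The estimator separates into $Gp^2$ problems, one for each pair $(g,u)$. For a given $m$, feasibility of (2) is decided by minimizing $|v|_2^2$ under the second constraint. This is a convex quadratic program with $m$ variables and $2p$ linear inequalities. Feasibility is monotone in $m$, since $v$ can be padded with zeros. Bisection therefore finds $m^{(g)}(u)$ with $O(\log n)$ quadratic programs.

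### 4.2 Tuning Parameters

The parameters $n_0$ and $\lambda$ depend only on $n$, $p$, $A$ and $\tau$. No knowledge of $\nu$, $\rho$ or the distribution of the effects is needed. The same values must be used in every group, because the bias $B$ depends on them.

## 5. Examples

We verify Condition 1, with $\rho=0$, in three models. In each, $\Omega_c$ is any symmetric matrix with eigenvalues in $[2/A,A/2]$, where $A\ge2$.

**Model 1.** Fix an unknown graph of maximum degree $d$. In each group, every edge of this graph receives an independent random weight in $[-h,h]$, where $dh\le1/A$. The distribution may vary between edges and may have an atom at zero, but is the same for all groups. Then $\pi=0$ and $\nu^2=dh^2$. For fixed $d$ and $G$, all differences of constant size are found from $O(\log^2p)$ observations per group, although there may be order $p$ of them.

**Model 2.** At each position $i\le j$, fix $G$ numbers in $[-h_{ij},h_{ij}]$ which sum to zero. Assign them to the groups by a uniform random permutation, independently across positions, and add them symmetrically to $\Omega_c$. Then $M_0=\Omega_c$, and we may take $\nu^2=\max_i\sum_jh_{ij}^2$. We have $\pi=0$ if $\max_i\sum_jh_{ij}\le1/A$. For $G=2$ this is (4). In that case $\nu\le\|R\|$, so the eigenvalue bounds alone imply $\nu\le A/2$.

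**Model 3.** Each group receives $L$ edges at independent uniform positions, with independent weights drawn from one distribution on $[-h,h]$. Apart from repeated positions and their final adjustment of the diagonal and scale, this is how Lee and Liu (2015) generate unique edges. The spectral norm of the added matrix is at most $h$ times the largest degree, counted with multiplicity.

If $L\le p\log p$, Chernoff's bound shows that all degrees are at most $K\log p$ with the required probability, where $K$ depends on $\tau$. Thus $h\le1/(AK\log p)$ is allowed, and $\nu^2=O(1/\log p)$. The error is then $O\{(\log p/n)^{1/2}\}$, the order that Lee and Liu (2015) obtain for a sparse common structure. If $L\le p^{1-a}$ for a fixed $a>0$, the degrees are bounded with the required probability, and $h$ may be a small constant.

## Appendix A.

Until the proof of Theorem 3, $C$ denotes a constant depending only on $A$ and $\tau$. Fix $u$. For $\Omega\in\mathcal W$, write $\Sigma=\Omega^{-1}$, and for $\xi\in\mathbb R^p$ define

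$$F=F(\Omega,\xi)=\min_{|z|_\infty\le\lambda}(u+z-\xi)^{\rm T}\Omega(u+z-\xi).$$

Let $z$ be the unique minimizer, $w=u+z-\xi$ and $\theta=\Omega w$. Optimality means that

$$\theta^{\rm T}(\tilde z-z)\ge0\quad\text{whenever }|\tilde z|_\infty\le\lambda.\tag{6}$$

Thus $\theta_k=0$ unless $|z_k|=\lambda$, and $\theta^{\rm T}z=-\lambda|\theta|_1$. Since $w^{\rm T}\Omega w\ge2\vartheta^{\rm T}w-\vartheta^{\rm T}\Sigma\vartheta$ for all $\vartheta$, with equality at $\theta$, we obtain

$$F=\theta^{\rm T}(u-\xi)-\lambda|\theta|_1=\max_\vartheta\{2\vartheta^{\rm T}(u-\xi)-2\lambda|\vartheta|_1-\vartheta^{\rm T}\Sigma\vartheta\},\tag{7}$$

and the maximum is attained at $\theta$.

Now let $\xi\sim N(0,\Sigma/n_0)$ and $\mathcal E=\{|\xi|_\infty\le c_0\lambda\}$. The constant $c_0<1/(8A)$ depends only on $A$ and is fixed in the proof of Lemma 8. Each $\xi_k$ has variance at most $8A^2\lambda^2/(C_0^2\log p)$. For sufficiently large $C_0$, Gaussian tail bounds therefore give

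$${\rm pr}(\mathcal E^c)\le p^{-\tau-2},\qquad\mathbb E|\xi|_\infty^4\le\lambda^4,\qquad\mathbb E\sum_k(|\xi_k|-\lambda)_+^2\le1/100.\tag{8}$$

Using the projection of $\xi$ onto $[-\lambda,\lambda]^p$ as a candidate for $z$, and $|w|_2^2\le AF$, we get

$$F\le A\ \text{ and }\ |w|_2\le A\ \text{ on }\mathcal E,\qquad\mathbb EF\le2A,\qquad\mathbb E|w|_2^2\le2A^2.\tag{9}$$

Define

$$q(\Omega)=\mathbb EF(\Omega,\xi),\qquad b(\Omega)=q(\Omega)-u^{\rm T}\Omega u .$$

Lemma 6 shows that the normalized count estimates $q(\Omega)$. Lemmas 7–9 show that the bias $b$ is nearly constant under Condition 1.

We use the convex Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3). Let $Z\in\mathbb R^{p\times m}$, $\zeta\in\mathbb R^p$ and $\eta\in\mathbb R^m$ have independent standard normal entries. Let $v$ and $y$ range over compact convex sets, and let $f(v,y)$ be continuous, convex in $v$ and concave in $y$. Put

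$$\Phi=\min_v\max_y\{y^{\rm T}Zv+f(v,y)\},\qquad\phi=\min_v\max_y\{|v|_2\zeta^{\rm T}y+|y|_2\eta^{\rm T}v+f(v,y)\}.$$

Then ${\rm pr}(\Phi<t)\le2\,{\rm pr}(\phi\le t)$ and ${\rm pr}(\Phi>t)\le2\,{\rm pr}(\phi\ge t)$ for all real $t$.

**Lemma 6** *Let $m(u)$ be computed from a Gaussian sample with fixed precision matrix $\Omega\in\mathcal W$. For $1\le x\le(\tau+2)\log p$,*

$${\rm pr}\{|m(u)/n_0-q(\Omega)|>C(x/n)^{1/2}\}\le Ce^{-x}.$$

**Proof** Let $\mathcal K=n_0^{1/2}\Omega^{1/2}(u+[-\lambda,\lambda]^p)$, and let $Z$ have columns $\Omega^{1/2}x_1,\dots,\Omega^{1/2}x_m$. Then (2) is feasible if and only if $\Phi=\min_{|v|_2\le1}{\rm dist}(Zv,\mathcal K)$ is zero. This $\Phi$ has the form above, with two unit balls and $f(v,y)=-\max_{a\in\mathcal K}y^{\rm T}a$. Among vectors of length $r$, the choice $v=-r\eta/|\eta|_2$ is optimal in $\phi$ for all $y$ at once. Hence

$$\phi=\min_{0\le r\le1}\{{\rm dist}(r\zeta,\mathcal K)-r|\eta|_2\}_+ .$$

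Put $d={\rm dist}(\zeta,\mathcal K)$ and $\xi=n_0^{-1/2}\Sigma^{1/2}\zeta$, so that $d^2=n_0F(\Omega,\xi)$. Taking $r=1$ shows that $\phi=0$ if $|\eta|_2\ge d$.

We prove the converse on $\mathcal E$. There, (7) gives $0\le F\le|\theta|_2-\lambda|\theta|_1/2$, and so

$$|\theta^{\rm T}\xi|\le2c_0|\theta|_2\le2c_0(AF)^{1/2}.$$

Also $|w|_\infty\ge2^{-1/2}-3\lambda/2\ge1/4$, so $F\ge1/(16A)$. Since $c_0<1/(8A)$, it follows that $\theta^{\rm T}(u+z)=F+\theta^{\rm T}\xi>0$.

Let $a=n_0^{1/2}\Omega^{1/2}(u+z)$ be the projection of $\zeta$ onto $\mathcal K$, and let $y=(a-\zeta)/d$. Then $y^{\rm T}a=n_0\theta^{\rm T}(u+z)/d>0$, and $y^{\rm T}\tilde a\ge y^{\rm T}a$ for all $\tilde a\in\mathcal K$. Therefore

$${\rm dist}(r\zeta,\mathcal K)\ge y^{\rm T}(a-r\zeta)=rd+(1-r)y^{\rm T}a .$$

Thus $\phi>0$ on $\mathcal E\cap\{|\eta|_2<d\}$. Letting $t\downarrow0$ in the min-max theorem gives

$${\rm pr}(\Phi>0)\le2\,{\rm pr}(|\eta|_2<d),\qquad{\rm pr}(\Phi=0)\le2\,{\rm pr}(|\eta|_2\ge d)+2p^{-\tau-2}.\tag{10}$$

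The variables $d$ and $|\eta|_2$ are 1-Lipschitz functions of standard Gaussian vectors. Their root mean squares are $\bar d=\{n_0q(\Omega)\}^{1/2}$ and $m^{1/2}$, and $\bar d\le n^{1/2}/2$ by (9). By Gaussian concentration, each is within $1+(2x)^{1/2}$ of its root mean square with probability at least $1-2e^{-x}$.

Put $\Delta=2+2(2x)^{1/2}$. Apply the first bound in (10) at $m=\lceil(\bar d+\Delta)^2\rceil$, and the second at the largest integer below $(\bar d-\Delta)_+^2$. If either integer is outside $\{1,\dots,n\}$, the corresponding bound on $m(u)$ is trivial. By monotonicity of feasibility,

$$|m(u)-\bar d^2|\le2\bar d\Delta+\Delta^2+1$$

with probability at least $1-Ce^{-x}$. As $\lambda\le1/4$ implies $x\le Cn$, the right side is at most $C(nx)^{1/2}$. ■

**Lemma 7** *If $\Omega$ and $\Omega+D$ belong to $\mathcal W$, then $|b(\Omega+D)-b(\Omega)|\le C\lambda\|D\|_{\infty,2}$.*

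**Proof** For $0\le t\le1$, let $\Omega_t=\Omega+tD\in\mathcal W$ and $\Sigma_t=\Omega_t^{-1}$. Define

$$\xi_t=(I+t\Sigma D)^{-1/2}\xi=\Sigma^{1/2}(\Sigma^{1/2}\Omega_t\Sigma^{1/2})^{-1/2}\Sigma^{-1/2}\xi.\tag{11}$$

Then $\xi_t\sim N(0,\Sigma_t/n_0)$ and $d\xi_t/dt=-\Sigma_tD\xi_t/2$. Let $z_t$ and $w_t$ be the solutions for $(\Omega_t,\xi_t)$. The minimizer is unique and the constraint set is compact, so the envelope theorem gives

$$\frac d{dt}F(\Omega_t,\xi_t)=w_t^{\rm T}Dw_t+w_t^{\rm T}D\xi_t=w_t^{\rm T}D(u+z_t).$$

Since $\mathbb Ew_t=u+\mathbb Ez_t$, integration yields

$$b(\Omega+D)-b(\Omega)=\int_0^1\mathbb E\{(w_t+u)^{\rm T}Dz_t\}\,dt .$$

The claim follows from $|Dz_t|_2\le\lambda\|D\|_{\infty,2}$ and (9). ■

The next lemma is the main step. It bounds the effects of all local changes by one square-summable vector.

**Lemma 8** *For every $\Omega\in\mathcal W$ there is a nonnegative vector $\gamma$, with $|\gamma|_2\le C$, which has the following property. If $\Omega+D\in\mathcal W$ and the nonzero rows of $D$ lie in a set $J$ with $|J|\le4$, then*

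$$|b(\Omega+D)-b(\Omega)|\le\lambda\|D\|\sum_{k\in J}\gamma_k .$$

**Proof** Let $\mathcal N=\{k:|w_k-u_k|\ge\lambda/2\}$. This random set does not depend on $D$, and $|\mathcal N|\le4(A+1)^2/\lambda^2$ on $\mathcal E$ by (9). Write $\Sigma_{\mathcal N,k}$ for the $k$th column of $\Sigma$ restricted to $\mathcal N$. For a sufficiently large constant $C'$, put

$$\gamma_k=C'\Big[|u_k|+p^{-1}+\mathbb E\{(|w_k|+\lambda|\Sigma_{\mathcal N,k}|_2)1_{\mathcal E}\}\Big].$$

Since $\sum_k|\Sigma_{\mathcal N,k}|_2^2\le A^2|\mathcal N|$, Jensen's inequality gives $|\gamma|_2\le C$. If $u_J\ne0$, the claim follows from Lemma 7, because $\|D\|_{\infty,2}\le2\|D\|$ and the nonzero entries of $u$ have size at least $2^{-1/2}$. Assume from now on that $u_J=0$.

Let $\Omega'=\Omega+D$, let $\xi'$ be given by (11) at $t=1$, and use primes for the corresponding solutions. Then $b(\Omega')-b(\Omega)=\mathbb E(F'-F)$. With $\chi(y)=\{(1+y)^{-1/2}-1\}/y$ and $\chi(0)=-1/2$, we have

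$$\xi'-\xi=\Sigma T\xi,\qquad T=D\chi(\Sigma D)=\chi(D\Sigma)D .$$

Thus $T$ vanishes outside $J\times J$. The eigenvalues of $\Sigma^{1/2}\Omega'\Sigma^{1/2}$ lie in $[A^{-2},A^2]$, so $\|T\|\le C\|D\|$. As $\|D\|\le A$, we also have $|\xi'-\xi|_2\le C|\xi|_\infty$.

Use $\theta$ as a candidate in (7) for $F'$. Since $\Sigma-\Sigma'=\Sigma(D-D\Sigma'D)\Sigma$,

$$F'-F\ge-2w^{\rm T}T\xi+w^{\rm T}(D-D\Sigma'D)w\ge-C\|D\|\,|w_J|_2(|w_J|_2+|\xi_J|_2).$$

The same bound holds with primed and unprimed quantities exchanged, because $\xi=(I-\Sigma'D)^{-1/2}\xi'$. Since $u_J=0$, both $|w_J|_2$ and $|w'_J|_2$ are at most $C(\lambda+|\xi|_\infty)$. Consequently,

$$|F'-F|\le C\|D\|(\lambda+|\xi|_\infty)(|w_J|_2+|w'_J|_2)\le C\|D\|(\lambda+|\xi|_\infty)^2.\tag{12}$$

By (8) and the Cauchy–Schwarz inequality, $\mathbb E(|F'-F|1_{\mathcal E^c})\le C\|D\|\lambda/p$. In view of (12), it remains to show that on $\mathcal E$,

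$$|w'_J|_2\le C\Big(|w_J|_2+\lambda\sum_{k\in J}|\Sigma_{\mathcal N,k}|_2\Big).\tag{13}$$

Adding the two optimality conditions (6) gives $(\theta'-\theta)^{\rm T}(z'-z)\le0$. Here

$$z'-z=(w'-w)+(\xi'-\xi),\qquad w'-w=\Sigma'(\theta'-\theta-Dw).$$

Let $\mathcal A$ be the union of the supports of $\theta$ and $\theta'$. Substitution gives $A^{-1}|\theta'-\theta|_2\le A|Dw|_2+|(\xi'-\xi)_{\mathcal A}|_2$, and hence

$$|w'-w|_2\le C\{|w_J|_2+|(\xi'-\xi)_{\mathcal A}|_2\}.\tag{14}$$

If $|w_J|_2\ge c_0\lambda$, then (13) follows from $|w'_J|_2\le C\lambda$. Otherwise, (14) gives $|w'-w|_2+|\xi'|_\infty\le C_Ac_0\lambda$, where $C_A$ depends on $A$ but not on $c_0$ or $C_0$. We fix $c_0$ so that $C_Ac_0\le1/2$. If $\theta'_k\ne0$, then $|z'_k|=\lambda$, and so

$$|w_k-u_k|\ge\lambda-|\xi'_k|-|w'_k-w_k|\ge\lambda/2 .$$

If $\theta_k\ne0$, then $|w_k-u_k|\ge\lambda-|\xi_k|\ge\lambda/2$ as well. Hence $\mathcal A\subseteq\mathcal N$, and

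$$|(\xi'-\xi)_{\mathcal A}|_2\le|(\Sigma T\xi)_{\mathcal N}|_2\le C\lambda\sum_{k\in J}|\Sigma_{\mathcal N,k}|_2 .$$

Together with (14), this proves (13). ■

**Lemma 9** *Under Condition 1 there is a nonrandom $b_*$ such that, if $x\ge1$ and $L\pi\le e^{-8x}$, then with probability at least $1-3e^{-x}$,*

$$W\in\mathcal W\quad\text{and}\quad|b(W)-b_*|\le C\nu\lambda x^{1/2}.$$

**Proof** The case $\nu=0$ is trivial. Let $\mathcal G$ be the event in Condition 1(i), and let $b_*$ be a median of $b(W)$ given $\mathcal G$. A superscript $\alpha$ indicates that $U_\alpha$ is replaced by an independent copy, and $\mathbb E'$ denotes expectation over the copies. The matrix $W^\alpha-W$ has norm at most $2h_\alpha$ and at most four nonzero rows. On $\mathcal G$, Lemma 8 at $\Omega=W$ gives

$$\sum_\alpha\mathbb E'\big[\{b(W)-b(W^\alpha)\}^21_{\mathcal G^\alpha}\big]\le16\lambda^2\sum_k\gamma_k^2(V_k+\mathbb EV_k)\le\beta^2,$$

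where $\beta=C\nu\lambda$ is nonrandom.

Put $r=(32x)^{1/2}$. Let $Y=\min[\{b(W)-b_*\}_+/\beta,\,r]$ on $\mathcal G$, and let $Y=0$ otherwise. Splitting according to whether $\mathcal G^\alpha$ holds, we get for $0\le t\le r/8$

$$\sum_\alpha\mathbb E\{e^{tY}(Y-Y^\alpha)_+^2\}\le\mathbb Ee^{tY}+L\pi r^2e^{tr}\le2\,\mathbb Ee^{tY}.\tag{15}$$

The last step uses $r^2e^{r^2/8}=32xe^{4x}\le e^{8x}$.

For a bounded function of independent variables, the Efron–Stein and symmetrized modified logarithmic Sobolev inequalities (Boucheron et al., 2013, Theorems 3.1 and 6.15) give

$${\rm var}(Y)\le\sum_\alpha\mathbb E(Y-Y^\alpha)_+^2,\qquad{\rm Ent}(e^{tY})\le t^2\sum_\alpha\mathbb E\{e^{tY}(Y-Y^\alpha)_+^2\}\quad(t\ge0),$$

where ${\rm Ent}(X)=\mathbb E(X\log X)-\mathbb EX\log\mathbb EX$. By (15) at $t=0$, ${\rm var}(Y)\le2$. Since ${\rm pr}(Y=0)\ge1/2$, this implies $\mathbb EY\le2\le r/2$.

By (15) again, the derivative of $t^{-1}\log\mathbb Ee^{tY}$ is at most 2 on $(0,r/8]$. Thus $\log\mathbb Ee^{t(Y-\mathbb EY)}\le2t^2$ there. Markov's inequality at $t=r/8$ gives ${\rm pr}(Y\ge r)\le e^{-r^2/32}=e^{-x}$. The same argument applies to $b_*-b(W)$, and ${\rm pr}(\mathcal G^c)\le e^{-x}$. ■

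**Proof of Theorems 1 and 2** Take $x=(\tau+2)\log p$. Apply Lemma 6 to each group, conditionally on the matrices. Apply Lemma 7 to $D^{(g)}$ and Lemma 9 to $W^{(g)}$. Because the $W^{(g)}$ have the same distribution, the constant $b_*=b_*(u)$ does not depend on $g$. A union bound shows that, with probability at least $1-CGp^{-\tau}$, for all $g$ and $u$,

$$\big|m^{(g)}(u)/n_0-u^{\rm T}\Omega_0^{(g)}u-b_*(u)\big|\le C\{(x/n)^{1/2}+\rho\lambda+\nu\lambda x^{1/2}\}\le\varepsilon_n/2 .$$

Theorem 1 follows with $B_{ii}=b_*(e_i)$ and $B_{ij}=\{b_*(u_{ij}^+)-b_*(u_{ij}^-)\}/2$. On the same event, every difference between two groups is estimated with error at most $\varepsilon_n$. This proves Theorem 2. ■

**Proof of Theorem 5** The proofs of Lemmas 7–9 remain valid with $\xi\equiv0$ and any $0<\lambda\le1/4$, since (8) is then trivial. In this case $b(\Omega)=F(\Omega,0)-u^{\rm T}\Omega u$. By (7), $\lambda|\theta|_1\le|\theta|_2\le(AF)^{1/2}\le A$, so the population maximizer is feasible in (5). Hence (5) differs from $F(\Omega_0^{(g)},0)$ by at most $A^2\lambda^{-2}|\hat\Sigma^{(g)}-\Sigma_0^{(g)}|_\infty$. Use this bound in place of Lemma 6 in the preceding proof. ■

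We turn to the lower bounds. From here on, $G=2$, $p\ge n^3$, $p$ is sufficiently large, and $c,C$ are absolute constants. Put

$$s=2+\lfloor48n/\log p\rfloor\le p^{1/3},\qquad\ell=\lfloor p^{7/12}/4\rfloor,\qquad\mu^2=1/(16s).$$

A *block* consists of variables $y,z_1,\dots,z_{s\ell}\in\mathbb R^2$, so its dimension is at most $p^{11/12}$. Its two precision matrices are generated as follows.

- The indices $1,\dots,s\ell$ are divided into $s$ cells of size $\ell$. A set $S$ is formed by selecting one index uniformly and independently from each cell.
- Each index $k$ has independent fair signs $\epsilon_k,\epsilon'_k$. These determine the $2\times2$ submatrices $\Omega_{kk}^{(1)},\Omega_{kk}^{(2)}$ by a fixed rule. The submatrices $\Omega_{yy}^{(g)}$ are fixed. All these submatrices have eigenvalues in $[1/2,3/2]$.
- We set $\Omega_{yk}^{(g)}=\Omega_{ky}^{(g)}=\mu\Gamma$ for $k\in S$, where $\Gamma$ is either $I$ or $e_1e_1^{\rm T}$. All other off-diagonal submatrices vanish.

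The off-diagonal submatrices together have norm $\mu s^{1/2}=1/4$, so all eigenvalues lie in $[1/4,7/4]$. The marginal precision matrix of $y$ in group $g$ is

$$\Omega_{yy}^{(g)}-\mu^2\sum_{k\in S}\Gamma(\Omega_{kk}^{(g)})^{-1}\Gamma.\tag{16}$$

Let $\sigma_j$ be the sign $\epsilon_k$ of the selected index in cell $j$. Let $Y\in\mathbb R^{4n}$ collect all observations of $y$.

**Lemma 10** *Suppose that (16) depends on $S$ and the signs only through $\sigma=(\sigma_1,\dots,\sigma_s)$. Given $\sigma$, the law of the data in the block is within $Cp^{-1/12}$ in total variation of $P_\sigma\otimes Q$. Here $P_\sigma$ is the law of $Y$ given $\sigma$, and $Q$ is the unconditional law of the observations of $z_1,\dots,z_{s\ell}$ when $\mu=0$.*

**Proof** Append all the signs to the data, which can only increase the distance. Given $\sigma$, the vector $Y$ is independent of $S$ and the signs. Given $Y$, $S$ and the signs, the observations of the $z_k$ are independent, with laws

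$$N\{-1\{k\in S\}\,\mu(\Omega_{kk}^{(g)})^{-1}\Gamma y,\ (\Omega_{kk}^{(g)})^{-1}\}.$$

Let $\Lambda_k$ be the likelihood ratio of all observations of $z_k$ for $k\in S$ against $k\notin S$. Under $Q$, given the signs, it has mean one and second moment at most $\exp(2\mu^2|Y|_2^2)$.

Given $\sigma$ and $Y$, the cells are independent, and cell $j$ has density

$$\ell^{-1}\sum_{k\in\text{cell }j}2\cdot1\{\epsilon_k=\sigma_j\}\Lambda_k$$

with respect to its law under $Q$. Under $Q$ the summands are independent with mean one. The chi-square divergence of a cell is therefore at most $2\ell^{-1}\exp(2\mu^2|Y|_2^2)$. This also bounds its Kullback–Leibler divergence. Since ${\rm cov}(Y\mid\sigma)\preceq4I$, the total Kullback–Leibler divergence is at most

$$\frac{2s}{\ell}(1-16\mu^2)^{-2n}\le\frac{2s}\ell e^{4n/s}\le Cp^{1/3-7/12+1/12}=Cp^{-1/6}.$$

Pinsker's inequality completes the proof. ■

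**Proof of Theorem 3** Let $P=e_1e_2^{\rm T}+e_2e_1^{\rm T}$. Take $\Gamma=I$ and

$$\Omega_{kk}^{(g)}=I\pm\nu\epsilon_kP,\qquad\Omega_{yy}^{(g)}=I\pm tP,$$

where $|t|\le\nu$, and the upper and lower signs refer to groups 1 and 2. This has the form (4). The matrix $M$ is determined by $S$, and the unique edges form a matching. With $\kappa=\mu^2\nu/(1-\nu^2)$, the matrix (16) equals

$$\Big\{1-\frac1{16(1-\nu^2)}\Big\}I\pm\Big(t+\kappa\sum_{j=1}^s\sigma_j\Big)P.\tag{17}$$

Let $r=\lceil c_1\min\{s,(s\log p)^{1/2}\}\rceil$ for a small constant $c_1\le1$, and put $t_0=2r\kappa$. Then

$$c\nu\min(1,n^{-1/2}\log p)\le t_0\le\nu/6 .$$

Let $|t|$ be $0$ or $t_0$ with equal probability, and give $t$ an independent fair sign. The distribution of $(S,|t|)$ is a prior on $(M,H)$, and the signs of $R$ are independent of it, as the model requires.

Consider deciding the value of $|t|$. We may reveal the sign of $t$, and by symmetry take it to be positive. Replace the law of the data given $(t,\sigma)$ by the product law in Lemma 10. This changes the error probability by at most $Cp^{-1/12}$. By (17), the data then depend on $(t,\sigma)$ only through $t/\kappa+\sum_j\sigma_j$. The problem is thus at least as hard as distinguishing $X=\sum_j\sigma_j$ from $X+2r$.

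For $x\ge r$, we have ${\rm pr}(X=x-2r)\ge{\rm pr}(X=x)$. The Bayes error of the last problem is therefore at least ${\rm pr}(X\ge r)/2$. The standard lower bound for binomial tails gives ${\rm pr}(X\ge r)\ge c\exp(-Cr^2/s)$ for $1\le r\le s$. Since $r^2/s\le2c_1^2\log p+2$, a small $c_1$ makes this at least $cp^{-1/24}$. Hence the Bayes error in the original block is at least $cp^{-1/24}$ for large $p$.

Now take $\lfloor p^{1/12}\rfloor$ independent blocks, and fill the remaining coordinates with independent standard normal variables. The prior and the likelihood factor over the blocks. The probability of deciding all the magnitudes $|t|$ correctly is thus at most

$$(1-cp^{-1/24})^{\lfloor p^{1/12}\rfloor}\le1/2 .$$

Either recovering the support or achieving elementwise error below $t_0/2$ would decide them all.

For the other term of the rate, use blocks consisting of $y$ alone, with $|t|\in\{0,t_1\}$ and $t_1=c_2\min\{\nu,(\log p/n)^{1/2}\}$. Given the sign, the Kullback–Leibler divergence between the two hypotheses is at most $Cnt_1^2\le(\log p)/24$ for small $c_2$. Two equally likely hypotheses with divergence $K$ have Bayes error at least $e^{-K}/4$ (Tsybakov, 2009, Lemma 2.6). The same product argument therefore applies with $t_1$ in place of $t_0$. Since $\max(t_0,t_1)\ge c\psi$, the theorem follows. ■

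**Proof of Theorem 4** We use one block. In each part we exhibit two mixtures of models whose data laws have total variation distance $O(p^{-1/12})$, and in which an entry of the target differs by at least $\nu^2/16$. For any estimator, the two probabilities of an error of at least $\nu^2/32$ then sum to at least $1-O(p^{-1/12})$.

(a) Take $H=0$, $\Gamma=I$ and all diagonal submatrices equal to $I$. By Lemma 10, the data law is close to that of the model with $\mu=0$ and $\Omega_{yy}^{(g)}=(15/16)I$. A diagonal entry of $M$ differs by $1/16$.

(b) In the construction for Theorem 3, compare $t=0$ and $\sigma=(1,\dots,1)$ with $t=2s\kappa$ and $\sigma=(-1,\dots,-1)$. The matrices (17) agree, so Lemma 10 applies to both with the same product law. The values of $t$ differ by $2s\kappa\ge\nu/8$.

(c) Take $\Gamma=e_1e_1^{\rm T}$, $\Omega_{yy}^{(2)}=\Omega_{kk}^{(2)}=I$, and

$$\Omega_{yy}^{(1)}=I+t\Gamma,\qquad\Omega_{kk}^{(1)}=I+\nu\,1\{\epsilon_k=1\}\,\epsilon'_kP .$$

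Now the $\epsilon_k$ determine $H$, and the $\epsilon'_k$ are the random signs. Compare $t=0$ and $\sigma=(-1,\dots,-1)$ with $t=\nu^2/\{16(1-\nu^2)\}$ and $\sigma=(1,\dots,1)$. In both cases, (16) equals $I-\Gamma/16$ for both groups, so Lemma 10 again applies with the same product law. In the second case, the random sign of the entry $t$ is positive with probability $1/2$. Hence the larger of the two unconditional error probabilities is at least $1/3-O(p^{-1/12})\ge1/4$. ■
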